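# Which demand graphs have a bounded min-multicut max-flow ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum (fractional) multicommodity flow problem in undirected networks with edge capacities. For a demand graph $H$, let $\gamma(H)$ be the worst ratio of minimum multicut to maximum flow over all networks. We characterize the classes of demand graphs on which $\gamma$ is bounded. They are exactly the classes that exclude, as induced subgraphs, some matching, some half graph, and the incomparability graph of some complete binary tree.

The characterization comes from a combinatorial parameter $d=d(H)$, the depth of $H$. We show that $\gamma(H)$ is always between $\Omega(2^{\log^* d})$ and $O(2^d)$, and that both bounds are best possible as functions of $d$.

We also settle a question of Günlük. When the demand graph is covered by $k$ complete bipartite subgraphs, the worst ratio is $\Theta(\sqrt k)$, and in particular it is not $O(\log k)$.

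## 1 Introduction

In this paper we ask how far the min-cut max-flow theorem extends, up to a constant factor, when the network is arbitrary and only the pattern of the demands is restricted. Günlük [11] observed that the answer depends on the structure of the demand graph and not just on its size. We identify the structure that decides it. We first define the ratio, then describe the results, and review earlier work in Section 1.3.

All graphs are finite and undirected, and logarithms are to base 2. We write $\log^* n$ for the number of times the logarithm must be applied to $n$ to reach a value of at most 1.

### 1.1 Maximum multicommodity flows

An instance consists of a *supply graph* $G=(V,E)$, capacities $c_e\ge0$, and a simple *demand graph* $H$ with $V(H)\subseteq V$. The vertices of $H$ are called *terminals*.

Let $F^*$ be the largest total flow that can be routed simultaneously, and fractionally, along paths joining terminals that are adjacent in $H$. A *multicut* is a set of supply edges that meets all such paths. Let $C^*$ be the least capacity of a multicut. Then $C^*\ge F^*$, and we define

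$$\gamma(H)=\sup\ C^*/F^*,$$

where the supremum is over all supply graphs and capacities with $F^*>0$. If $H$ has no edges we set $\gamma(H)=1$. Thus an approximate min-cut max-flow theorem with a constant factor holds for a class of demand graphs precisely when $\gamma$ is bounded on that class.

### 1.2 The role of the demand graph

Let $W_t$ be the set of binary words of length less than $t$. We view it as a complete binary tree and write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. Three families of graphs play a special role.

- The *matching* $M_t$ has vertices $a_1,\dots,a_t,b_1,\dots,b_t$ and edges $a_ib_i$.
- The *half graph* $L_t$ has the same vertices and edges $a_ib_j$ for $i\le j$.
- The *tree incomparability graph* $T_t$ has vertex set $W_t$. Two words are adjacent if neither is a prefix of the other.

Our main result (Theorem 11) is the following.

> *The ratio $\gamma$ is bounded on a class of demand graphs if and only if, for some $t$, no graph in the class contains $M_t$, $L_t$ or $T_t$ as an induced subgraph.*

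We obtain it from an estimate for individual graphs. Let $N(u)$ be the set of neighbors of $u$ in $H$. Define the *depth* of $H$ by $d(H)=0$ if $H$ has no edges, and otherwise by

$$d(H)=1+\max_{uv\in E(H)}\ \min\{\,d(H-N(u)),\ d(H-N(v))\,\}.$$

Equivalently, one player repeatedly names an edge, and the other picks one of its ends and deletes the neighbors of that end. The depth is the number of rounds that the first player can force. We show that, for an absolute constant $c_0>0$ and every $H$,

$$c_0\,2^{\log^* d(H)}\ \le\ \gamma(H)\ \le\ 2^{\,d(H)+3}. \tag{1}$$

Each side of (1) is attained, up to a constant factor, by graphs of arbitrarily large depth.

Finally, let $k^{**}(H)$ be the least number of complete bipartite subgraphs that cover the edges of $H$. Günlük [11] proved $\gamma(H)\le k^{**}(H)$ and asked whether $\gamma(H)=O(\log k^{**}(H))$. We show that for every $k\ge1$,

$$0.7\,\lfloor\sqrt k\rfloor\ \le\ \sup\{\gamma(H):k^{**}(H)\le k\}\ \le\ \pi\sqrt k. \tag{2}$$

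### 1.3 Related work

The theorem of Ford and Fulkerson [9] gives $\gamma=1$ for complete bipartite graphs. Garg, Vazirani and Yannakakis [10] showed that the worst ratio for $k$ demand edges is $\Theta(\log k)$. Günlük [11] stated the upper bound in terms of the vertex cover number of $H$. Steurer and Vishnoi [19] improved it to $O(\log h)$, where $h$ is the least independence number of a subgraph of $H$ induced by a vertex cover. Karzanov [13] classified demand graphs by a different property, the fractionality of the associated polyhedra.

The closest earlier work is by Chekuri and Madan [5]. They bound the ratio by $k-1$, even in directed networks, when $H$ has no *induced $k$-matching-extension*. This is a sequence of edges $s_1t_1,\dots,s_kt_k$ such that $s_it_j$ is not an edge for $i>j$. Using a different relaxation, they also give a 2-approximation for undirected multicut when $H$ excludes a fixed induced matching. They ask whether the ratio is constant for half graphs (their "triangle-cast" demands). Our characterization includes a negative answer.

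These results give three sufficient conditions for a bounded ratio: bounded $k^{**}$, bounded $h$, and no long matching-extension. Even their disjunction is not necessary. Take a clique on $n$ vertices with a pendant vertex at each, and join it completely to $K_{n,n}$. This graph has $k^{**}\ge\log n$, $h\ge n$ and a matching-extension of length $n$, but its depth is at most 2.

Several of our tools come from learning theory and geometry.

- The depth is an analogue of Littlestone's dimension [16], and the map $\mathrm{cl}$ of Section 3 is modeled on his optimal online algorithm. The form of (1) parallels the equivalence of private and online learning [1].
- The recursions in Sections 4.2 and 4.4 adapt those of Beimel, Nissim and Stemmer [3] and of Bun, Nissim, Stemmer and Vadhan [4] for private computation of an interior point. The rate $2^{\log^*}$ also occurs in the work of Cohen et al. [6] on private quasi-concave optimization.
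- The proof of (2) uses ideas developed for parallel repetition and toric spines [18, 14, 2]. See also Naor [17] on random partitions of $\ell_\infty^k$.

Section 2 contains the formulation. Sections 3 and 4 prove the two sides of (1) and the characterization, and Section 5 proves (2).

## 2 Formulation

### 2.1 Lengths and labelings

Given lengths $w_e\ge0$ on the supply edges, let $dist$ denote shortest path distance, which is infinite between different components. Call $w$ *feasible* if $dist(u,v)\ge1$ for all $uv\in E(H)$. By linear programming duality, $F^*$ is the minimum of $\sum_e c_ew_e$ over feasible $w$. A labeling of $V$ is *proper* if terminals adjacent in $H$ receive different labels.

**Proposition 1** *(i) If $H'$ is an induced subgraph of $H$, then $\gamma(H')\le\gamma(H)$.*

*(ii) Suppose that for every supply graph and every feasible $w$ there is a random proper labeling under which the ends of each supply edge $e$ get different labels with probability at most $\alpha w_e$. Then $\gamma(H)\le\alpha$.*

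**Proof.** (i) Add the missing terminals to the supply graph as isolated nodes.

(ii) The edges whose ends have different labels form a multicut. For an optimal $w$, its expected capacity is at most $\alpha F^*$. ∎

### 2.2 The rank of an independent set

For an independent set $I$ of $H$, define its *rank* to be $\rho(I)=d(H-N(I))$, where $N(I)=\bigcup_{u\in I}N(u)$. We abbreviate $I\cup\{u\}$ to $I+u$.

**Proposition 2** *(i) If $I\subseteq I'$ are independent, then $d(H)\ge\rho(I)\ge\rho(I')$.*

*(ii) If $uv\in E(H)$ and both $I+u$ and $I+v$ are independent, then $\rho(I)\ge1+\min\{\rho(I+u),\rho(I+v)\}$. If $\rho(I)>0$, then equality holds for some such edge.*

**Proof.** Induction on the number of vertices shows that depth does not increase when we pass to an induced subgraph. This gives (i). The set $I+u$ is independent exactly when $u\notin N(I)$, so (ii) is the definition of the depth of $H-N(I)$. ∎

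## 3 An upper bound on the ratio

The terminals near a node of the supply graph form an independent set. This set may change at every step as the node moves. We therefore replace it by a larger independent set that changes only rarely. The replacement must depend on the set alone, and not on the order in which its members were encountered.

### 3.1 A closure that changes rarely

For an independent set $I$, let

$$\mathrm{cl}(I)=\{u\in V(H):\ I+u\text{ is independent and }\rho(I+u)=\rho(I)\}.$$

**Lemma 3** *(i) The set $\mathrm{cl}(I)$ is independent and contains $I$.*

*(ii) If $I\subseteq I'$ and $\rho(I)=\rho(I')$, then $\mathrm{cl}(I')\subseteq\mathrm{cl}(I)$.*

*(iii) If in addition $\rho(\mathrm{cl}(I))=\rho(I)$, then $\mathrm{cl}(I')=\mathrm{cl}(I)$.*

**Proof.** (i) The inclusion is clear. An edge inside $\mathrm{cl}(I)$ would give $\rho(I)\ge1+\rho(I)$ by Proposition 2(ii).

(ii) For $u\in\mathrm{cl}(I')$ we have $I\subseteq I+u\subseteq I'+u$. The two outer sets are independent and have equal rank, so $u\in\mathrm{cl}(I)$.

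(iii) By (i) and (ii), $I'\subseteq\mathrm{cl}(I)$. For $u\in\mathrm{cl}(I)$ we thus have $I'\subseteq I'+u\subseteq\mathrm{cl}(I)$. Again the outer sets have equal rank, so $u\in\mathrm{cl}(I')$. ∎

The increasing sequence $I,\ \mathrm{cl}(I),\ \mathrm{cl}(\mathrm{cl}(I)),\dots$ is eventually constant. Let $\Phi(I)$ be its limit. Then $\Phi(I)$ is an independent set containing $I$, and $\Phi(\mathrm{cl}(I))=\Phi(I)$.

A *chain* is a finite sequence of independent sets that is weakly increasing or weakly decreasing under inclusion. A *run* of a sequence is a maximal block of equal consecutive terms.

**Lemma 4** *For every chain $I_1,\dots,I_p$, the sequence $\Phi(I_1),\dots,\Phi(I_p)$ has fewer than $2^{d(H)+1}$ runs.*

**Proof.** We show by induction on $j$ that there are at most $2^j$ runs when all the sets have rank $j$. Reversing the chain if necessary, assume that it is increasing. Put $J_i=\mathrm{cl}(I_i)$, so that $\Phi(J_i)=\Phi(I_i)$.

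By Lemma 3(ii), $J_1\supseteq\dots\supseteq J_p$ is again a chain. Its ranks are at most $j$ and are monotone, so the indices split into consecutive blocks according to $\rho(J_i)$. On the block with $\rho(J_i)=j$, all the $J_i$ are equal by Lemma 3(iii). The block with $\rho(J_i)=j'<j$ contributes at most $2^{j'}$ runs by induction. The total is at most $1+\sum_{j'<j}2^{j'}=2^j$.

A general chain splits into consecutive blocks of constant rank. It therefore gives at most $\sum_{j\le d(H)}2^j<2^{d(H)+1}$ runs. ∎

### 3.2 Bounding the minimum multicut

**Theorem 5** *Every demand graph $H$ satisfies $\gamma(H)\le2^{d(H)+3}$.*

**Proof.** Write $d=d(H)$ and fix feasible lengths. For $x\in V$ and $0\le r<1/2$, let

$$I_r(x)=\{u\in V(H):dist(u,x)\le r\}.$$

Two members of this set are at distance less than 1, so the set is independent. Choose a single $r$ uniformly from $[0,1/2)$, and give each node $x$ the label $\Phi(I_r(x))$. Labels are independent sets, and every terminal belongs to its own label. Hence the labeling is proper.

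Consider a supply edge $xy$ of length $w$. If $w=0$, its ends get the same label. Otherwise put $K_r=I_r(x)\cap I_r(y)$. The triangle inequality gives $K_r\subseteq I_r(x)\subseteq K_{r+w}$ whenever $r+w<1/2$. So for each $\theta\in[0,w)$, the sequence

$$K_\theta\subseteq I_\theta(x)\subseteq K_{\theta+w}\subseteq I_{\theta+w}(x)\subseteq\cdots,$$

continued as long as the radius is below $1/2$, is a chain. By Lemma 4, fewer than $2^{d+1}$ of the radii $r=\theta,\theta+w,\dots$ satisfy $\Phi(K_r)\ne\Phi(I_r(x))$.

Integrating over $\theta$, the set of all $r$ with $\Phi(K_r)\ne\Phi(I_r(x))$ has measure at most $2^{d+1}w$. The same holds for $y$. Outside these two sets, $x$ and $y$ both receive the label $\Phi(K_r)$. Their labels therefore differ with probability at most $2^{d+3}w$, and Proposition 1(ii) applies. ∎

### 3.3 A tight example

We next show that the exponential dependence is necessary, and that its base is exactly 2. The instance is a standard one built on a graph of large girth. The point is that its depth is small.

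**Lemma 6** *For every $d\ge1$ there is a demand graph $H$ with $d(H)\le d$ and $\gamma(H)\ge2^{d-2}$.*

**Proof.** Let $D=2^{d-1}-1$. Let $G$ be a connected 4-regular graph with girth greater than $4D+2$, which exists by [7], and let $n$ be its number of nodes. Use unit capacities, and measure distances with unit lengths. Let $H$ join all pairs of nodes at distance more than $D$.

Each demand path has at least $D+1$ edges, so $F^*\le2n/(D+1)$. After a multicut is removed, each component lies in a ball of radius $D$ and is therefore a tree. Thus $C^*\ge n$, and $C^*/F^*\ge2^{d-2}$.

To bound the depth, we claim that every nonempty independent set $I$ satisfies

$$2^{\rho(I)}\le D+1-\mathrm{diam}(I). \tag{3}$$

We use downward induction on $|I|$. If $\rho(I)=0$, then (3) holds because $\mathrm{diam}(I)\le D$. Otherwise take an edge $uv$ of $H$ that gives equality in Proposition 2(ii). Neither $u$ nor $v$ lies in $I$. Choose $a,b\in I$ with $dist(a,b)=\mathrm{diam}(I)$.

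The nodes $a,b,u,v$ are within distance $D$ of $a$. All shortest paths among them lie in the ball of radius $2D$ about $a$, which induces a tree. The four-point inequality for trees gives

$$dist(u,v)+dist(a,b)\le\max\{dist(u,a)+dist(v,b),\ dist(u,b)+dist(v,a)\}.$$

Hence $D+1+\mathrm{diam}(I)\le\mathrm{diam}(I+u)+\mathrm{diam}(I+v)$. By induction,

$$2^{\rho(I)}\le2^{\rho(I+u)}+2^{\rho(I+v)}\le2(D+1)-\mathrm{diam}(I+u)-\mathrm{diam}(I+v)\le D+1-\mathrm{diam}(I).$$

This proves (3). In particular $\rho(\{u\})\le d-1$ for every $u$, so $d(H)\le d$. ∎

## 4 A lower bound on the ratio

We show that large depth forces one of the three graphs of Section 1.2, and then that each of them has a large ratio.

### 4.1 Unavoidable subgraphs

A pair $(\sigma,\tau)$ of words is a *left pair* if $\sigma0\preceq\tau$, and a *right pair* if $\sigma1\preceq\tau$. It is an *incomparable pair* if $\mu0\preceq\sigma$ and $\mu1\preceq\tau$ for some $\mu$. A *copy* of $W_h$ in $W_D$ is a map $W_h\to W_D$ that sends left pairs to left pairs and right pairs to right pairs. It then also preserves incomparable pairs and their branching words $\mu$. A copy inside a copy is a copy.

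Fioravanti et al. [8] prove a Ramsey theorem for such pairs, with a tower bound whose height grows with $h$. We need a tower of fixed height, so we include a proof. Its first step is the pigeonhole principle for trees [12].

**Lemma 7** *Let $K=8^{16h}$ and $D=4^{2^K}$. Color the right pairs and the incomparable pairs of $W_D$ with four colors. Then there is a copy of $W_h$ in which all right pairs have the same color and all incomparable pairs have the same color.*

**Proof.** (a) *If the words of $W_{rh}$ have $r$ colors, there is a monochromatic copy of $W_h$.*

More generally, if $h_1,\dots,h_r\ge1$ and $n\ge1+\sum_i(h_i-1)$, then for some $i$ the tree $W_n$ contains a copy of $W_{h_i}$ of color $i$. Let the root have color $i$. If $h_i=1$ we are done. Otherwise apply induction to both subtrees of the root, with $h_i$ decreased by one. Either one subtree contains the required copy in another color, or both contain a copy of $W_{h_i-1}$ of color $i$. In the latter case we join them at the root.

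(b) *If the left and right pairs of $W_K$ have four colors, there is a copy of $W_h$ in which each of these two types is monochromatic.*

First, $W_{8^k}$ contains a copy of $W_k$ in which the color of a left or right pair $(\sigma,\tau)$ depends only on $\sigma$ and the type. Indeed, by (a), each subtree of the root contains a copy of $W_{8^{k-1}}$ whose words all form pairs of one color with the root. Apply induction inside these two copies and join the results at the root.

Now take $k=16h$. Color each word by its two associated colors, arbitrarily at the leaves, and apply (a) with 16 colors.

(c) *If the incomparable pairs of $W_{4^{2^k}}$ have four colors, there is a copy of $W_k$ in which the color of an incomparable pair $(\sigma,\tau)$ depends only on $\sigma$ and the branching word $\mu$.*

This is trivial for $k=1$. For $k>1$, take such a copy $A$ of $W_{k-1}$ in the left subtree of the root. Color each word $\tau$ of the right subtree by the list of colors of the pairs $(\sigma,\tau)$ with $\sigma\in A$. There are at most $4^{2^{k-1}-1}$ lists. By (a), the right subtree contains a monochromatic copy of $W_{4^{2^{k-1}}}$. Apply induction inside it, and join the result to $A$ at the root.

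To finish, apply (c) with $k=K$. In the resulting copy, give each left pair $(\mu,\sigma)$ the common color of the incomparable pairs $(\sigma,\tau)$ that branch at $\mu$. Keep the colors of the right pairs, and apply (b). ∎

Let $D(t)$ be the number $D$ of Lemma 7 for $h=2t+1$. Note that $\log^*D(t)\le\log^*t+O(1)$.

**Lemma 8** *If $d(H)\ge D(t)$, then $H$ contains $M_t$, $L_t$ or $T_t$ as an induced subgraph.*

**Proof.** Unfolding the definition of depth gives an edge $p_\sigma q_\sigma$ of $H$ for each $\sigma\in W_{D(t)}$, with the following properties.

- For a left pair $(\sigma,\tau)$, the vertex $p_\sigma$ is adjacent to neither $p_\tau$ nor $q_\tau$.
- For a right pair $(\sigma,\tau)$, the vertex $q_\sigma$ is adjacent to neither $p_\tau$ nor $q_\tau$.

Color an incomparable pair $(\sigma,\tau)$ by whether $p_\sigma p_\tau$ is an edge. Color a right pair by which of $p_\sigma p_\tau$ and $p_\sigma q_\tau$ are edges. By Lemma 7, we may assume that the index set is $W_{2t+1}$ and that each coloring is constant.

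In each case below we find vertices with exactly the required adjacencies. They are automatically distinct, because no two vertices of $M_t$, $L_t$ or $T_t$ have the same neighborhood.

*Case 1: $p_\sigma p_\tau$ is an edge for incomparable pairs.* Map $W_t$ into $W_{2t+1}$ by replacing each letter $a$ with $0a$. Pairs of distinct comparable words become left pairs, and incomparable pairs remain incomparable. The vertices $p_\sigma$ indexed by the image induce $T_t$.

*Case 2: $p_\sigma p_\tau$ is an edge for right pairs, but not for incomparable pairs.* Let $\sigma_i=0^{i-1}1$ and $\tau_i=\sigma_i1$ for $i\le t$. The edges $p_{\sigma_i}p_{\tau_i}$ form an induced $M_t$.

*Case 3: $p_\sigma p_\tau$ is not an edge for right pairs.* Let $\sigma_i=1^{i-1}$, $a_i=p_{\sigma_i}$ and $b_i=q_{\sigma_i}$. For $i<j$, none of $a_ia_j$, $b_ib_j$, $b_ia_j$ is an edge. The pairs $a_ib_j$ with $i<j$ are either all edges or all non-edges. We obtain $L_t$ or $M_t$, respectively. ∎

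### 4.2 The ratio of the three obstructions

For a partially ordered set $(P,\le)$, let $P^{(m)}$ be the set of sequences $x_1\le\dots\le x_m$ in $P$. Call $x,y\in P^{(m)}$ *close* if $x_i\le y_{i+1}$ and $y_i\le x_{i+1}$ for all $i<m$. Chaining these inequalities shows:

$$\text{if } y \text{ is reached from } x \text{ in fewer than } m \text{ steps between close sequences, then } y_1\le x_m. \tag{4}$$

Write $[n]=\{1,\dots,n\}$. Put $N_0=2$, and for $j\ge1$ put $B_j=2^{j+2}$ and $N_j=B_j^{N_{j-1}}$. Let $P_j$ be the set of words over $[B_j]$ of length less than $N_{j-1}$, ordered by prefix. The words of length exactly $N_{j-1}$ are called *leaves*, and we identify them with $[N_j]$ in lexicographic order. Define

$$X_j=[N_j]^{(2^j)}\quad(j\ge0),\qquad Y_j=P_j^{(2^{j-1})}\quad(j\ge1).$$

A labeling of $X_j$ is *valid* if the label of each sequence is an integer between its first and last entries, inclusive. A labeling of $Y_j$ is *valid* if the label of each sequence is a leaf that extends its first entry.

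**Lemma 9** *For each of the sets $X_j$ and $Y_j$, there is a random close pair to which every valid labeling assigns different labels with probability at least $1/2+2^{-j-1}$.*

**Proof.** For $X_0$, take the sequences $(1)$ and $(2)$. Now let $j\ge1$ and $m=2^{j-1}$, and let $(x,y)$ be the random pair for $X_{j-1}$.

Choose a leaf $z$ uniformly and independently. Let $z[x]\in Y_j$ be the sequence whose $i$-th entry is the prefix of $z$ of length $x_i-1$. Then $(z[x],z[y])$ is a close pair, which we use for $Y_j$.

Let $\kappa$ be a valid labeling of $Y_j$. Let $\ell_z(x)$ be the first position at which $\kappa(z[x])$ and $z$ differ, or $\infty$ if they are equal. Validity gives $\ell_z(x)\ge x_1$. So for every fixed $z$, the map $x\mapsto\min\{\ell_z(x),x_m\}$ is a valid labeling of $X_{j-1}$. It distinguishes $x$ from $y$ with probability at least $1/2+2^{-j}$.

For fixed $x$, the sequence $z[x]$ does not depend on the letter of $z$ in position $x_m$. Hence $\ell_z(x)>x_m$ has probability at most $1/B_j$, and likewise for $y$. If neither of these events occurs and the labels of $x$ and $y$ differ, then $\kappa(z[x])\ne\kappa(z[y])$. The latter event therefore has probability at least

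$$1/2+2^{-j}-2/B_j=1/2+2^{-j-1}.$$

We next pass from $Y_j$ to $X_j$. For a word $\sigma$, let $\sigma^-$ and $\sigma^+$ be the first and last leaves that extend it. For $u\in Y_j$ put

$$\psi(u)=(u_1^-,\dots,u_m^-,u_m^+,\dots,u_1^+)\in X_j.$$

For $u=z[x]$ and $v=z[y]$, the sequences $\psi(u)$ and $\psi(v)$ are close. The two middle inequalities hold because $u_m^-\le z\le v_m^+$ and $v_m^-\le z\le u_m^+$. The others follow from the closeness of $u$ and $v$. If $\lambda$ is valid on $X_j$, then $\lambda\circ\psi$ is valid on $Y_j$. So the pair $(\psi(u),\psi(v))$ has the required property. ∎

**Lemma 10** *Each of $\gamma(L_t)$, $\gamma(T_t)$ and $\gamma(M_t)$ is $\Omega(2^{\log^*t})$.*

**Proof.** Turn $X_j$ into a supply graph by joining distinct close sequences. The capacity of an edge is the probability that Lemma 9 draws its ends, in either order. These capacities sum to at most 1. Treat $Y_j$ in the same way. Terminals will be attached by pendant edges of capacity 1, which no multicut of capacity below $1/2$ can use.

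*Half graphs.* Let $m=2^j$. Attach terminals $s_x$ and $t_x$ to each $x\in X_j$, and let $s_xt_y$ be a demand edge when $x_m<y_1$. By (4), each demand path uses at least $m$ non-pendant edges, so $F^*\le2^{-j}$.

Suppose that a multicut has capacity below $1/2$. In each remaining component, $y_1\le x_m$ for all sequences $x,y$. Labeling the component by its largest first entry is therefore valid. Only edges of the multicut join different labels, which contradicts Lemma 9. Thus $C^*/F^*\ge2^{j-1}$.

Sort the terminals by the keys $x_m$ for $s_x$ and $y_1$ for $t_y$, placing $t$-terminals first in ties. Then $s_xt_y$ is a demand edge exactly when $s_x$ precedes $t_y$. So the demand graph is an induced subgraph of $L_{2|X_j|}$.

*Tree incomparability graphs.* Let $m=2^{j-1}$. Attach one terminal to each $u\in Y_j$. Join the terminals of $u$ and $v$ by a demand edge when $u_1$ and $v_1$ are incomparable. If fewer than $m$ steps lead from $u$ to $v$, then by (4) both $u_1$ and $v_1$ are prefixes of $u_m$, so they are comparable. Hence $F^*\le1/m$.

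After a multicut of capacity below $1/2$ is removed, the first entries within a component are pairwise comparable. Some leaf extends all of them. This gives a valid labeling, again contradicting Lemma 9. Thus $C^*/F^*\ge2^{j-2}$.

Order the terminals by the prefix order of their first entries, and order those with equal first entries linearly. This is the ancestor order of a rooted forest with $n=|Y_j|$ nodes, and the demand graph is its incomparability graph. Encode the $i$-th child of a node with code $\sigma$ as $\sigma1^{i-1}0$, treating the roots as children of the empty word. The codes have length at most $n$, and ancestors correspond exactly to prefixes. So the demand graph is an induced subgraph of $T_{n+1}$.

*Sizes.* Since $j+2\le2N_{j-1}$, we have $N_j\le2^{2N_{j-1}^2}$. The numbers $A_j=4N_j^2+3$ thus satisfy $A_j\le2^{A_{j-1}}$, and $\log^*N_j\le j+O(1)$. Both $|X_j|$ and $|Y_j|$ are at most $N_j^{2^j}\le2^{N_j^2}$. For large $t$ we can therefore take $j=\log^*t-O(1)$ and apply Proposition 1(i).

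*Matchings.* In any instance, we may give each demand edge two private terminals, attached to its ends by pendant edges of very large capacity. This changes neither $F^*$ nor $C^*$. Hence $\gamma(M_{t^2})\ge\gamma(L_t)$. (The true order of $\gamma(M_t)$ is $\log t$ [10].) ∎

### 4.3 The characterization

**Theorem 11** *There is a constant $c_0>0$ such that every demand graph $H$ satisfies*

$$c_0\,2^{\log^*d(H)}\le\gamma(H)\le2^{d(H)+3}.$$

*Moreover, for every class $\mathcal H$ of demand graphs the following are equivalent:*

*(i) $\gamma$ is bounded on $\mathcal H$;*

*(ii) the depth is bounded on $\mathcal H$;*

*(iii) for some $t$, no member of $\mathcal H$ contains $M_t$, $L_t$ or $T_t$ as an induced subgraph.*

**Proof.** The upper bound is Theorem 5. For the lower bound, take the largest $t$ with $D(t)\le d(H)$. Then $\log^*t\ge\log^*d(H)-O(1)$, and we apply Lemma 8, Lemma 10 and Proposition 1(i). If there is no such $t$, then $d(H)$ is below an absolute constant and $\gamma(H)\ge1$ suffices.

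Finally, (i) implies (iii) by Lemma 10 and Proposition 1(i). Lemma 8 shows that (iii) implies (ii), and Theorem 5 shows that (ii) implies (i). ∎

None of the three families can be omitted from (iii). Matchings contain no induced $L_2$ or $T_3$, half graphs contain no induced $M_2$ or $T_3$, and the graphs $T_t$ contain no induced $M_2$ or $L_2$.

A class that is closed under induced subgraphs and violates (iii) contains one of the three families entirely. This gives a jump in the possible growth rates.

**Corollary 12** *For a class closed under induced subgraphs, the largest value of $\gamma$ on its members with at most $n$ vertices is either $O(1)$ or $\Omega(2^{\log^*n})$.*

### 4.4 A tight example

The graph $T_t$ has $2^t-1$ vertices and depth at least $t-1$, since the first player can name a pair of siblings at each level. It is also the disjointness graph of a family of nested dyadic intervals. The next lemma therefore shows that the lower bounds in Theorem 11 and Corollary 12 cannot be improved.

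**Lemma 13** *If the vertices of $H$ are $n$ intervals, adjacent when they are disjoint, then $\gamma(H)=O(2^{\log^*n})$.*

**Proof.** A *profile* on $[N]$ is a nondecreasing function $f$ on $\{0,\dots,N\}$ with $f(0)=0$ and $f(N)=1$. The *score* of $p\in[N]$ is $s_f(p)=\min\{f(p),1-f(p-1)\}$. The points whose score is above a given threshold form an interval, and some point has score at least $1/2$.

A *$\Lambda$-selector* on $[N]$ is a random map from profiles to points of positive score, such that the images of $f$ and $f'$ differ with probability at most $\Lambda\|f-f'\|_\infty$.

Suppose that a $\Lambda$-selector exists for some $N\ge2n$. We may assume that the intervals are closed, with endpoints in $[N]$. Given feasible lengths, define a profile for each node $x$ by

$$f_x(i)=1-\min\{1,dist(x,R_i)\}\qquad(0<i<N),$$

where $R_i$ is the set of terminals whose intervals end at or before $i$, and the distance to the empty set is infinite. For a terminal $x=[a,b]$ we have $f_x(a-1)=0$ and $f_x(b)=1$, so its selected point lies in $[a,b]$. The selector thus gives a proper labeling. Since $\|f_x-f_y\|_\infty\le w_{xy}$ on each supply edge, we get $\gamma(H)\le\Lambda$.

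We next turn a $\Lambda$-selector on $[k]$ into a selector on $[2^k-1]$. Fix $0<\varepsilon<1/4$. For $0\le h\le k$, let $\beta_f(h)$ be the largest score of a multiple of $2^h$, with $\beta_f(k)=0$. Let $\tilde f(h)$ be the value

$$\frac{1/2-\varepsilon-\beta_f(h)}{1/2-2\varepsilon},$$

truncated to $[0,1]$. This is a profile on $[k]$, and $\|\tilde f-\tilde f'\|_\infty\le\frac{2}{1-4\varepsilon}\|f-f'\|_\infty$.

Apply the given selector to $\tilde f$. Its output $h$ satisfies $\beta_f(h)<1/2-\varepsilon$ and $\beta_f(h-1)>\varepsilon$. Put $b=2^{h-1}$. The interval $\{s_f\ge1/2-\varepsilon\}$ contains no multiple of $2b$, so it lies strictly between $2bq$ and $2b(q+1)$ for some integer $q$. The larger interval $\{s_f>\varepsilon\}$ contains a multiple of $b$. It therefore contains one of the three candidates $2bq$, $2bq+b$, $2bq+2b$. Choose $\theta$ uniformly and independently from $(0,\varepsilon)$, and output the first candidate in $[2^k-1]$ whose score is at least $\theta$.

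Let $\eta=\|f-f'\|_\infty$. Suppose that $\eta\le\varepsilon$ and that both profiles receive the same $h$. A point with $s_{f'}\ge1/2$ has $s_f\ge1/2-\varepsilon$, so they also receive the same $q$. The outputs then differ only if $\theta$ falls between the two scores of a candidate, which has probability at most $3\eta/\varepsilon$. For $\eta>\varepsilon$ this bound is trivial. We have obtained a selector with constant

$$\frac{2\Lambda}{1-4\varepsilon}+\frac3\varepsilon. \tag{5}$$

On $[3]$, the least $p$ with $f(p)\ge\theta$, for $\theta$ uniform in $(0,1)$, is a 2-selector. Starting from it, apply (5) repeatedly, with $\varepsilon_j=2^{-j/2-3}$ at step $j$. The resulting constants satisfy

$$\frac{\Lambda_j}{2^j}=\frac1{1-4\varepsilon_j}\cdot\frac{\Lambda_{j-1}}{2^{j-1}}+24\cdot2^{-j/2},$$

so $\Lambda_j=O(2^j)$. The range exceeds $2n$ after $\log^*n+O(1)$ steps. ∎

## 5 Bipartite covers of the demand graph

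We now prove (2). As noted in Section 1.3, the trigonometric weights in both halves of the proof come from [18, 14, 2].

**Theorem 14** *If the edges of $H$ are covered by $k\ge1$ complete bipartite subgraphs, then $\gamma(H)\le\pi\sqrt k$. For every $k\ge1$, some such $H$ has $\gamma(H)\ge0.7\lfloor\sqrt k\rfloor$.*

**Proof.** *Upper bound.* Let the subgraphs have sides $(S_i,S_i')$, and fix feasible lengths. Put $\phi_i(x)=\frac\pi2\min\{1,dist(x,S_i)\}$. Let $Q_x$ be the distribution on $\{0,1\}^k$ with independent bits, where bit $i$ equals 1 with probability $\sin^2\phi_i(x)$. Bit $i$ is always 0 on $S_i$ and always 1 on $S_i'$. So any labeling in which each label of $x$ is drawn from $Q_x$ is proper.

For a supply edge $xy$ of length $w$, we have

$$A:=\sum_\sigma\sqrt{Q_x(\sigma)Q_y(\sigma)}=\prod_i\cos(\phi_i(x)-\phi_i(y)).$$

By the Cauchy–Schwarz inequality, the total variation distance $\Delta$ between $Q_x$ and $Q_y$ satisfies

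$$\Delta^2\le1-A^2\le\sum_i\sin^2(\phi_i(x)-\phi_i(y))\le k(\pi w/2)^2.$$

Couple the labels as in Kleinberg and Tardos [15]. Repeatedly draw $(\sigma,\theta)$ uniformly from $\{0,1\}^k\times[0,1]$, and give the label $\sigma$ to every unlabeled node $x$ with $\theta<Q_x(\sigma)$. The label of $x$ then has distribution $Q_x$. The first round that labels $x$ or $y$ labels both with probability $(1-\Delta)/(1+\Delta)$. Their labels therefore differ with probability at most $2\Delta\le\pi\sqrt k\,w$, and Proposition 1(ii) applies.

*Lower bound.* Let $m=\lfloor\sqrt k\rfloor$ and $V=\{0,\dots,m\}^k$. Join $x$ and $y$ by a supply edge of capacity 1 when $|x_i-y_i|=1$ for every $i$. Join them by a demand edge when $\{x_i,y_i\}=\{0,m\}$ for some $i$. The demand graph is a union of $k$ complete bipartite graphs. Each demand path has at least $m$ edges, so $F^*\le|E|/m$.

Let $U$ be the node set of a component that remains after a multicut is removed. For each $i$, the set $U$ misses the face $x_i=0$ or the face $x_i=m$. After reflecting some coordinates, we may assume that it misses every face $x_i=0$. Put

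$$g(x)=\prod_i\sin\frac{\pi x_i}{2m},\qquad\lambda=\cos^k\frac\pi{2m}\le e^{-\pi^2k/(8m^2)}<0.3.$$

Then $g\ge0$ on $V$ and $g>0$ on $U$.

On the path $0,\dots,m$, the average of $\sin(\pi a/2m)$ over the neighbors $a$ of a point $b\ge1$ equals $\cos(\pi/2m)\sin(\pi b/2m)$. This includes the endpoint $b=m$. Multiplying over the coordinates gives $\sum_{y:xy\in E}g(y)=\lambda\deg(x)g(x)$ for $x\in U$. If $E(U)$ is the set of supply edges inside $U$, then

$$2|E(U)|\le\sum_{xy\in E(U)}\Big(\frac{g(y)}{g(x)}+\frac{g(x)}{g(y)}\Big)\le\lambda\sum_{x\in U}\deg(x).$$

Summing over the components shows that at most $\lambda|E|$ edges survive. Hence $C^*\ge0.7|E|$ and $C^*/F^*\ge0.7m$. ∎

## 6 Conclusion

In undirected networks with edge capacities, a class of demand graphs admits a constant-factor min-multicut max-flow theorem exactly when its depth is bounded. Matchings, half graphs and tree incomparability graphs are the only obstructions. In terms of the size of a bipartite cover, the worst ratio grows as a square root.

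Since both sides of (1) are attained, the depth alone does not determine $\gamma(H)$ up to a constant factor. It remains open to find a combinatorial parameter that does so for every individual demand graph.

## References

[1] N. Alon, M. Bun, R. Livni, M. Malliaris and S. Moran (2022): "Private and online learnability are equivalent", *Journal of the ACM*, 69.

[2] N. Alon and B. Klartag (2009): "Economical toric spines via Cheeger's inequality", *Journal of Topology and Analysis*, 1, pp. 101–111.

[3] A. Beimel, K. Nissim and U. Stemmer (2013): "Private learning and sanitization: pure vs. approximate differential privacy", in Proceedings of APPROX-RANDOM.

[4] M. Bun, K. Nissim, U. Stemmer and S. Vadhan (2015): "Differentially private release and learning of threshold functions", in Proceedings of FOCS; arXiv:1504.07553.

[5] C. Chekuri and V. Madan (2017): "Approximating multicut and the demand graph", in Proceedings of SODA; arXiv:1607.07200.

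[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer (2023): "Õptimal differentially private learning of thresholds and quasi-concave optimization", in Proceedings of STOC; arXiv:2211.06387.

[7] P. Erdős and H. Sachs (1963): "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl", *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12, pp. 251–257.

[8] S. Fioravanti, S. Hanneke, S. Moran, H. Schefler and I. Tsubari (2024): "Ramsey theorems for trees and a general 'private learning implies online learning' theorem", in Proceedings of FOCS; arXiv:2407.07765.

[9] L. R. Ford, Jr. and D. R. Fulkerson (1962): Flows in Networks, Princeton University Press.

[10] N. Garg, V. V. Vazirani and M. Yannakakis (1996): "Approximate max-flow min-(multi)cut theorems and their applications", *SIAM Journal on Computing*, 25, pp. 235–251.

[11] O. Günlük (2001): "On the min-cut max-flow ratio for multicommodity flows", Technical Report, IBM T. J. Watson Research Center.

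[12] W. Hodges (1997): A Shorter Model Theory, Cambridge University Press.

[13] A. V. Karzanov (1989): "Polyhedra related to undirected multicommodity flows", *Linear Algebra and its Applications*, 114–115, pp. 293–328.

[14] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson (2008): "Spherical cubes and rounding in high dimensions", in Proceedings of FOCS.

[15] J. Kleinberg and É. Tardos (2002): "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields", *Journal of the ACM*, 49, pp. 616–639.

[16] N. Littlestone (1988): "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2, pp. 285–318.

[17] A. Naor (2024): Extension, Separation and Isomorphic Reverse Isoperimetry, Memoirs of the European Mathematical Society.

[18] R. Raz (2011): "A counterexample to strong parallel repetition", *SIAM Journal on Computing*, 40, pp. 771–777.

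[19] D. Steurer and N. K. Vishnoi (2009): "Connections between unique games and multicut", Electronic Colloquium on Computational Complexity, TR09-125.
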